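# Critical Points in Process Design Without Joint Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The vertex theorem of Halemane and Grossmann locates a critical parameter value when the constraints are jointly convex in the controls and the uncertain parameters. It is extended here to continuous constraints that become jointly quasi-convex only after $r$ controls, and possibly a discrete mode with at most $K$ values, have been fixed. For a polytope of parameters, a feasible control policy with at most $K$ branches on the faces of dimension at most $K(r+1)-1$ is shown to guarantee feasibility everywhere. If the control set is compact and the optimal controls on these faces form at most $K$ disjoint contractible pieces, one of these faces contains a critical point. The dimension $K(r+1)-1$ is best possible for every $K$ and $r$. The vertex theorem is the case $K=1$, $r=0$.

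## Scope

A design is flexible if its controls can be adjusted to meet the specifications for every parameter value in a given region. Under joint convexity this can be checked at the vertices. That assumption commonly fails when an uncertain quantity multiplies a control, as when a transfer coefficient multiplies an adjustable driving force. A design can then be feasible at all vertices and infeasible between them. The purpose of this paper is to determine how much of the region must be examined in such cases.

## Conclusions and Significance

For continuous constraints and a polytope of parameters, the main results are as follows.

1. Suppose that $n$ controls range over a compact convex set, and that the constraints are quasi-convex in the controls and in the parameters separately. Then a critical point lies on a face of dimension at most $n$, however many parameters there are. With one control, the edges suffice.
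2. Suppose that fixing $r$ controls restores joint quasi-convexity. Then a continuous feasible control law on the faces of dimension at most $r$ proves feasibility everywhere. No convexity in those $r$ controls is needed.
3. Under the same assumption, a policy with $K$ branches must be given on the faces of dimension at most $K(r+1)-1$. Sufficiency of these faces is proved, and lower-dimensional faces do not suffice in general.
4. For boxes of controls and parameters, and constraints that are sums of jointly convex terms and separately convex one-parameter terms, the interior parameters of some critical point can be matched to distinct controls with which they interact.

## Introduction

Halemane and Grossmann (1982) expressed feasibility under uncertainty as a max-min-max constraint, and proved that joint convexity places a solution at a vertex. Swaney and Grossmann (1985) weakened the hypothesis for boxes to joint quasi-convexity in the controls and one parameter at a time. In adjustable robust optimization, vertex reductions were given by Ben-Tal et al. (2004) for linear problems with fixed recourse, and by Takeda et al. (2008) under quasi-convexity of second-stage value functions. When such conditions fail, nonvertex critical points can be sought by active-set methods (Grossmann and Floudas, 1987) or by global optimization (Floudas et al., 2001). These methods do not bound in advance the dimension of the face to be searched.

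Two topological results are closest to the present work. Kedad-Sidhoum et al. (2023, Lemma 3.2) showed that if $K$ closed sets cover the boundary of a polytope of dimension at least $K$, then their convex hulls cover the polytope. Induction over faces gives the case $r=0$ of Theorem 1 below. Simon et al. (1995) and Schick et al. (2011, Corollary 2.9) proved Borsuk–Ulam theorems that place each point of an $(r+1)$-dimensional region in the convex hull of boundary points sharing a value in $\mathbb R^r$. These contain the case $K=1$ of Theorem 1 for a polytope of dimension $r+1$.

Theorem 1 treats continuous controls and several branches together, in any dimension, and requires the policy only on low-dimensional faces. This statement and the resulting sharp bound for critical points appear to be new. The proof uses the coincidence theorem of Eilenberg and Montgomery (1946), and spaces of formal barycenters as in Bahri and Coron (1988). A bound of the same form $Kr+K-1$ occurs for Leray numbers of projections of simplicial complexes (Kalai and Meshulam, 2008).

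## Mathematical Formulation

Let the design $d$ be fixed and omitted from the notation, and let the state variables be eliminated. The parameters $\theta$ range over a polytope $T\subset\mathbb R^p$. The controls $z$ range over a nonempty set $Z\subset\mathbb R^n$, and some may be discrete. The constraints are $f_j(z,\theta)\le0$, $j=1,\dots,m$, with each $f_j$ continuous on $Z\times T$. Define

$$\phi(z,\theta)=\max_j f_j(z,\theta),\qquad \psi(\theta)=\inf_{z\in Z}\phi(z,\theta). \tag{1}$$

A *critical point* is a global maximizer of $\psi$ on $T$. The set of optimal controls in (1) is denoted by $M(\theta)$. If $Z$ is compact, then $\psi$ is continuous, critical points exist, and the design is feasible exactly when $\max_T\psi\le0$.

Let $T^{(D)}$ be the union of the faces of $T$ of dimension at most $D$, with $T$ itself counted as a face. When $T$ is a box, a parameter strictly between its bounds is called *free*, and $T^{(D)}$ consists of the points with at most $D$ free parameters.

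Throughout, $K\ge1$ and $r\ge0$ are integers, and

$$D=K(r+1)-1,\qquad W=\{1,\dots,K\}\times\mathbb R^r. \tag{2}$$

**Definition 1.** A *$K$-piece set* is a nonempty union of at most $K$ pairwise disjoint, compact, contractible sets. A *$K$-branch policy* over a compact set $\Sigma\subset T$ is a compact set $C\subset Z\times\Sigma$ such that $C(\theta)=\{z:(z,\theta)\in C\}$ is a $K$-piece set for every $\theta\in\Sigma$.

The graph of a continuous control law is a one-branch policy. In general, branches may begin, end or merge, and they need not be labelled consistently over $\Sigma$.

**Definition 2.** The constraints are *$(K,r)$-convex* if there is a continuous map $\pi:Z\times T\to W$ such that

$$Q(w,c)=\{\theta\in T:\ \pi(z,\theta)=w \text{ and } \phi(z,\theta)\le c \text{ for some } z\in Z\} \tag{3}$$

is convex for all $w\in W$ and $c\in\mathbb R$.

Recall that a function is quasi-convex if its sublevel sets are convex. Definition 2 holds in the following cases.

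**(a)** Each $f_j$ is quasi-convex in $\theta$ for fixed $z$. Take $r=n$, $\pi=(1,z)$ and any $K$.

**(b)** $z=(u,y)\in Z_1\times Z_2$, where $Z_1\subset\mathbb R^r$ and $Z_2$ is convex, and each $f_j$ is jointly quasi-convex in $(y,\theta)$ for fixed $u$. Take $\pi=(1,u)$ and any $K$. The set (3) is then the projection of a convex set.

**(c)** Case (b) holds once a discrete mode $k\in\{1,\dots,K\}$ has also been fixed. Take $\pi=(k,u)$.

## Interpolation from the Faces

In case (b), two operating points can be averaged safely if they have the same value of $u$. The next theorem shows that averages of points with a common value reach all of $T$. It makes no assumption on the constraints.

**Theorem 1**

*Let $C$ be a $K$-branch policy over $T^{(D)}$, and let $\pi:C\to W$ be continuous. For every $\theta^0\in T$ there are finitely many points $(z^i,\theta^i)\in C$, all with the same value of $\pi$, such that $\theta^0$ is a convex combination of the $\theta^i$.*

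**Proof**

The following published result is used.

*Coincidence theorem (Eilenberg and Montgomery, 1946).* Let $\Sigma$ be a compact polyhedron, $X$ a compact metric space, and $\rho,q:X\to\Sigma$ continuous maps. Suppose that $\rho$ is onto and its fibers are acyclic in rational Čech homology. Then $\rho_*$ is an isomorphism. If the alternating sum of the traces of $q_*\rho_*^{-1}$ on the groups $H_k(\Sigma;\mathbb Q)$ is nonzero, then $\rho(x)=q(x)$ for some $x$.

Compact contractible fibers are acyclic. If $q$ is homotopic to a constant, the trace is $1$ in degree zero and $0$ in all other degrees, so a coincidence exists.

For a compact metric space $Y$, let $B(Y)$ be the set of probability measures $\sum_{i=1}^K t_i\delta_{y_i}$ with at most $K$ atoms, in the weak topology. It is metrizable. It is also compact, being a continuous image of the product of a simplex with $Y^K$.

Write $\Sigma=T^{(D)}$. For $w\in W$, let $S(w)$ be the compact set of those $\theta$ for which some $(z,\theta)\in C$ has $\pi(z,\theta)=w$. Suppose that the theorem fails at $\theta^0$, and translate so that $\theta^0=0$. Then

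$$0\in T,\qquad 0\notin\operatorname{conv}S(w)\quad\text{for all } w\in W. \tag{4}$$

Put $R=\max_{\theta\in T}|\theta|$, and choose $\kappa>0$ so that $\pi(C)$ lies in the $K$-piece set $W_0=\{1,\dots,K\}\times[-\kappa,\kappa]^r$. A contradiction is obtained in four parts.

**Property 1.** *If $Y$ is a $K$-piece set, then $B(Y)$ is contractible.*

*Proof.* The pieces are open and closed in $Y$. Their contractions therefore combine into a homotopy $H:Y\times[0,1]\to Y$ from the identity to a map with at most $K$ values. Move every atom along $H$. This does not increase the number of atoms. It defines a homotopy of $B(Y)$, because $\int\gamma(H(y,\tau))\,d\mu(y)$ is jointly continuous in $(\mu,\tau)$ for each continuous $\gamma$. The homotopy ends in the set of all probability measures on at most $K$ fixed points. That set is a convex subset of $B(Y)$, and it contracts linearly to a point.

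**Property 2.** *There are a finite set $A\subset\mathbb R^p$, a continuous map $a:W_0\to\mathbb R^p$ and a number $\eta>0$ such that each $a(w)$ is a convex combination of at most $r+1$ points of $A$, and*

$$a(\pi(z,\theta))\cdot\theta\ge\eta\qquad\text{for all }(z,\theta)\in C. \tag{5}$$

*Proof.* By (4) and strict separation, for each $w\in W_0$ there is a vector $a_w$ with $a_w\cdot\theta>0$ on $S(w)$. Any vector will do if $S(w)$ is empty. The set

$$U_w=W_0\setminus\pi\big(\{(z,\theta)\in C:\ a_w\cdot\theta\le0\}\big)$$

contains $w$, and it is open in $W_0$ because the set removed is compact.

By the Lebesgue number lemma, $W_0$ has a triangulation in which, for each vertex $\omega$, all simplices containing $\omega$ lie in a single $U_w$. Set $a(\omega)=a_w$ for one such $w$. Let $A$ be the set of these vectors, and extend $a$ affinely over the simplices, each of which has at most $r+1$ vertices.

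If $(z,\theta)\in C$ and $\omega$ is a vertex of a simplex containing $\pi(z,\theta)$, then $a(\omega)\cdot\theta>0$ by the definition of $U_w$. Hence the left side of (5) is positive. Compactness of $C$ gives $\eta$.

**Property 3.** *Let $\Gamma\subset\mathbb R^p$ be a nonempty compact set contained in finitely many affine subspaces of dimension at most $D$. There are arbitrarily small vectors $\xi$ for which a continuous map $s:\Gamma\to\Sigma$ exists with*

$$(v-\xi)\cdot s(v)\le0\qquad\text{for all }v\in\Gamma. \tag{6}$$

*Proof.* For a face $F$ of $T$ with $\dim F>D$, let $F^\perp$ be the linear subspace orthogonal to the directions of $F$. Its dimension is at most $p-D-1$. Thus $\Gamma-F^\perp$ lies in finitely many affine subspaces of dimension at most $p-1$. Choose $\xi$, as small as desired, outside all these sets. By compactness there is $\delta>0$ such that

$$\operatorname{dist}(v-\xi,F^\perp)\ge\delta\qquad\text{whenever }v\in\Gamma,\ \dim F>D. \tag{7}$$

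Take $\lambda>R/\delta$, and let $s(v)$ be the point of $T$ nearest to $-\lambda(v-\xi)$. This map is continuous and satisfies

$$\big(-\lambda(v-\xi)-s(v)\big)\cdot\big(\theta-s(v)\big)\le0\qquad\text{for all }\theta\in T. \tag{8}$$

Setting $\theta=0$ gives $\lambda(v-\xi)\cdot s(v)\le-|s(v)|^2$, which proves (6).

Let $F$ be the face containing $s(v)$ in its relative interior. Then (8) implies $v-\xi+s(v)/\lambda\in F^\perp$, so $\operatorname{dist}(v-\xi,F^\perp)\le R/\lambda<\delta$. By (7), $\dim F\le D$. Hence $s(v)\in\Sigma$.

**Property 4.** *Assumption (4) is impossible.*

*Proof.* Let $Z_0$ be the projection of $C$ onto the controls, and define

$$X=\{(\theta,\mu):\ \theta\in\Sigma,\ \mu\in B(C(\theta))\}\subset\Sigma\times B(Z_0).$$

This space is a continuous image of the compact set $\tilde X$ of tuples $(\theta,t,z^1,\dots,z^K)$, where $t$ is a probability vector and each $(z^i,\theta)\in C$. Hence $X$ is compact and metrizable. The projection $\rho:X\to\Sigma$ is onto, and its fibers are contractible by Property 1.

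Define $\nu:X\to B(W_0)$ and $h:B(W_0)\to\mathbb R^p$ by

$$\nu\Big(\theta,\sum_i t_i\delta_{z^i}\Big)=\sum_i t_i\delta_{\pi(z^i,\theta)},\qquad h\Big(\sum_i t_i\delta_{w^i}\Big)=\sum_i t_i\,a(w^i).$$

The map $h$ is integration of the continuous function $a$, so it is continuous. The map $\nu$ is continuous because its composition with the quotient map $\tilde X\to X$ is continuous. By (5),

$$h(\nu(x))\cdot\rho(x)\ge\eta\qquad\text{for all }x\in X. \tag{9}$$

Every point of the compact set $\Gamma=h(B(W_0))$ is a convex combination of at most $K(r+1)=D+1$ points of the finite set $A$. Property 3 therefore applies. Choose $\xi$ and $s$ as in that property, with $|\xi|R<\eta$.

The map $q=s\circ h\circ\nu:X\to\Sigma$ factors through $B(W_0)$, which is contractible by Property 1. Thus $q$ is homotopic to a constant, and the coincidence theorem gives $x$ with $\rho(x)=q(x)$. For $v=h(\nu(x))$, inequalities (9) and (6) yield

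$$\eta\le v\cdot s(v)\le\xi\cdot s(v)\le|\xi|R<\eta.$$

This contradiction proves the theorem. QED.

## Location of the Critical Points

As an illustration, consider two coolers sharing a coolant supply $d$, of which the first receives $z\in[0,6]$. Let $\theta\in[1,2]^2$, and let the duty constraints be

$$f_1=5\theta_1-2\theta_2-\theta_1z\le0,\qquad f_2=3\theta_2-\theta_1-\theta_2(d-z)\le0. \tag{10}$$

Operation is feasible exactly when $d\ge8-2\theta_2/\theta_1-\theta_1/\theta_2$. The vertices require only $d=5$. The whole square requires $d=8-2\sqrt2\approx5.17$, and this requirement is reached at the edge point $(\sqrt2,1)$. The next theorem shows that the edges would still suffice with any number of parameters entering affinely.

**Theorem 2**

*Suppose that the constraints are $(K,r)$-convex, and let $D=K(r+1)-1$.*

*(i) If $\phi\le c$ on some $K$-branch policy over $T^{(D)}$, then for every $\theta\in T$ there is $z\in Z$ with $\phi(z,\theta)\le c$.*

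*(ii) If $Z$ is compact and $M(\theta)$ is a $K$-piece set for every $\theta\in T^{(D)}$, then*

$$\max_{\theta\in T}\ \min_{z\in Z}\ \max_j f_j(z,\theta)=\max_{\theta\in T^{(D)}}\ \min_{z\in Z}\ \max_j f_j(z,\theta). \tag{11}$$

*(iii) The dimension $D$ cannot be lowered. For every $K$, $r$ and $p\ge\max(D,1)$, there is a problem on $[-1,1]^p$ satisfying the hypotheses of (ii) whose only critical point has exactly $D$ free parameters.*

**Proof**

For (i), fix $\theta^0\in T$ and apply Theorem 1 to the restriction of $\pi$ to the policy. The resulting points $\theta^i$ all belong to one set $Q(w,c)$. That set is convex, so it contains $\theta^0$.

For (ii), the set $\{(z,\theta)\in Z\times T^{(D)}:\phi(z,\theta)=\psi(\theta)\}$ is compact, because $\phi$ and $\psi$ are continuous. Its sections are the sets $M(\theta)$, so it is a $K$-branch policy. Apply (i) with $c=\max_{T^{(D)}}\psi$.

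Part (iii) is proved in Example 1. QED.

**Corollary.** *Let $Z$ be compact and convex, and let each $f_j$ be quasi-convex in $z$. In case (a), a critical point lies in $T^{(n)}$. In case (b), a critical point lies in $T^{(r)}$.*

Indeed, each $M(\theta)$ is nonempty, compact and convex, so Theorem 2(ii) applies with $K=1$.

For a box, the theorem can also be applied to one group of parameters at a time.

**Theorem 3**

*Let $T$ be a box and $Z$ compact. Let $\theta^*$ be a critical point with the fewest free parameters, and let $I$ be their index set.*

*(i) For nonempty $J\subset I$, let $P_J$ be the box obtained from $\theta^*$ by varying only the parameters in $J$. If the hypotheses of Theorem 2(ii) hold on $P_J$ with values $K$ and $r$, then $|J|\le K(r+1)-1$.*

*(ii) Suppose that $Z$ is also a box, and that*

$$f_j(z,\theta)=g_j(z,\theta)+\sum_{i=1}^p b_{ij}(z,\theta_i), \tag{12}$$

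*with all terms continuous. Let $g_j$ be jointly convex. Let $b_{ij}$ be convex in $z$ and in $\theta_i$ separately, and let it involve only the controls indexed by a set $E_i$. Then there is a one-to-one map $\sigma$ on $I$ with $\sigma(i)\in E_i$ for every $i\in I$.*

*(iii) Conversely, given the sets $E_i$, every index set admitting such a map is the set of free parameters of the unique critical point of some problem of the form (12).*

**Proof**

For (i), Theorem 2(ii) on $P_J$ gives a maximizer of $\psi$ over $P_J$ with at most $D$ free parameters in $J$. Since $\theta^*\in P_J$, this maximizer is critical for $T$. It has at most $|I|-|J|+D$ free parameters in all. The choice of $\theta^*$ forces $|J|\le D$.

For (ii), take a nonempty $J\subset I$, and fix the controls in $E(J)=\bigcup_{i\in J}E_i$. On $P_J$, each $b_{ij}$ with $i\in J$ is then a convex function of $\theta_i$ alone. Each $b_{ij}$ with $i\notin J$ is a convex function of the remaining controls alone. Thus case (b) holds with $r=|E(J)|$. Each $M(\theta)$ is convex, so (i) applies with $K=1$ and gives $|J|\le|E(J)|$. By the theorem of Hall (1935), these inequalities for all $J\subset I$ are equivalent to the existence of $\sigma$.

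For (iii), let $I'$ admit such a map $\sigma$. Take $T=[-1,1]^p$, $Z=[-1,1]^n$ and the single constraint

$$f=\sum_{i\in I'}\big(z_{\sigma(i)}^2-2\theta_iz_{\sigma(i)}\big)+\sum_{i\notin I'}\theta_i.$$

Then $\psi=-\sum_{i\in I'}\theta_i^2+\sum_{i\notin I'}\theta_i$. Its unique maximizer has $\theta_i=0$ for $i\in I'$ and $\theta_i=1$ otherwise. QED.

## Discussion

Joint convexity is case (b) with $K=1$ and $r=0$. Any choice of one control at each vertex is then a one-branch policy over $T^{(0)}$, so Theorem 2(i) gives the theorem of Halemane and Grossmann. For a compact convex control set, the theorem of Swaney and Grossmann follows from Theorem 3(i) with $|J|=1$, $K=1$ and $r=0$.

Theorem 2(i) does not require optimal controls, nor any information about the optimal controls inside $T$. For example, let there be one control, and let the constraints be convex in $\theta$ but merely continuous in $z$. A continuous feasible control law along the edges then proves that the design is feasible throughout $T$.

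The results have two limitations. They locate at least one critical point, and others may lie elsewhere when the maximum is not unique. They also give no reduction when $D\ge\dim T$.

## Solution Algorithm

Let $T$ be a box with longest side $\Delta$, and let $D\le p$. Assume that the hypotheses of Theorem 2(ii) hold for every design $d$. Assume also that $\phi$ has Lipschitz constant $\Lambda>0$ in $\theta$ for the maximum norm, uniformly in $d$ and $z$. The same constant then applies to $\psi$.

Given $\varepsilon>0$, put $N=\lceil\Lambda\Delta/(2\varepsilon)\rceil$. Divide each $D$-dimensional face into $N^D$ equal cells, with $N$ divisions per free parameter, and let $G$ be the set of cell centers. Every point of $T^{(D)}$ is within $\varepsilon/\Lambda$ of $G$. Hence (11) gives

$$\max_G\psi\le\max_T\psi\le\max_G\psi+\varepsilon,\qquad |G|=\binom pD2^{p-D}N^D. \tag{13}$$

The vertex-generation scheme of Halemane and Grossmann can now be run on $G$. It is assumed that each feasible subproblem has a global solution and that one is found.

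*Step 1.* Choose a nonempty subset $G'\subset G$.

*Step 2.* Minimize the investment cost over $d$ and one control $z^\theta\in Z$ for each $\theta\in G'$, subject to $\phi(d,z^\theta,\theta)\le-\varepsilon$. If this problem is infeasible, stop: no design has margin $\varepsilon$ throughout $T$.

*Step 3.* Evaluate $\psi(d,\theta)$ on $G$. If all values are at most $-\varepsilon$, stop.

*Step 4.* Add a maximizer to $G'$ and return to Step 2.

Each pass adds a new point of $G$, so the algorithm terminates. A design accepted in Step 3 is feasible on $T$ by (13). Since Step 2 is a relaxation, this design costs no more than any design with $\psi\le-\varepsilon$ throughout $T$.

The number of test points still grows exponentially with $p$, as in vertex enumeration, but the exponent of $N$ is $D$ rather than $p$. For $p=10$, $D=1$ and $N=20$, there are 102,400 points, against about $10^{13}$ for the same spacing on the whole box.

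## Example 1

This example proves Theorem 2(iii). First let $r\ge1$ and $p=D$. Consider tuples of real polynomials $(\alpha,\beta_1,\dots,\beta_{r-1})$ in one variable, with

$$\deg\alpha\le2K-1,\qquad\sum_{k=1}^K\alpha(k)=0,\qquad\deg\beta_i\le K-1.$$

They form a vector space of dimension $(2K-1)+(r-1)K=D$. Let $\theta\in[-1,1]^D$ be the coordinates in any basis.

The controls are $z=(t,y)\in[0,K+1]\times[-\kappa,\kappa]^{r-1}$, where $\kappa$ exceeds all possible values of $|\beta_i(t)|$. The single constraint is

$$f=\prod_{k=1}^K(t-k)^2+\alpha(t)+\sum_{i=1}^{r-1}\big(y_i^2-2y_i\beta_i(t)\big). \tag{14}$$

It is affine in $\theta$, so case (a) applies with $n=r$. Minimization over $y$ gives $y_i=\beta_i(t)$ and leaves the monic polynomial of degree $2K$

$$\Phi(t)=\prod_{k=1}^K(t-k)^2+\alpha(t)-\sum_i\beta_i(t)^2.$$

This polynomial has at most $K$ minimizers on $[0,K+1]$. To see this, note that each interior minimizer is a multiple root of $\Phi-\psi(\theta)$. By the degree count, $K+1$ minimizers would have to consist of both endpoints and $K-1$ interior points $t_l$. Then

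$$\Phi(t)-\psi(\theta)=t\,(t-K-1)\prod_l(t-t_l)^2,$$

which takes negative values in the interval, a contradiction. Hence $M(\theta)$ has at most $K$ points.

Next,

$$\psi(\theta)\le\frac1K\sum_{k=1}^K\Phi(k)=-\frac1K\sum_{k,i}\beta_i(k)^2\le0=\psi(0).$$

If $\psi(\theta)=0$, then every $\beta_i$ has $K$ roots and vanishes identically. Moreover, each $k$ minimizes $\Phi$ with value zero, so $\alpha(k)=\alpha'(k)=0$ for $k=1,\dots,K$. Thus $\alpha=0$, and the center $\theta=0$ is the only critical point.

For $r=0$, take $Z=\{1,\dots,K\}$ as the set of modes. Put $f(k,\theta)=\theta_k$ for $k<K$, and $f(K,\theta)=-\sum_{k<K}\theta_k$. These values sum to zero, so $\psi\le0$, with equality only when $\theta_1=\dots=\theta_{K-1}=0$.

In either case, for $p>D$, add $\theta_{D+1}+\dots+\theta_p$ to $f$. The unique critical point then has exactly $D$ free parameters. When $D\ge1$, adding a suitable constant to $f$ produces a design that has a feasible $K$-branch policy over $T^{(D-1)}$ but is infeasible on $T$. Thus the dimension in Theorem 2(i) is also sharp.

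## Example 2

Two natural weakenings of the hypotheses leave no bound independent of $p$. Let $T=[-1,1]^p$.

First, convexity in $\theta$ in case (a) cannot be replaced by convexity in each parameter separately. For one control $z\in[-p,p]$, take

$$f=\Big(z+\sum_i\theta_i\Big)^2-\sum_i\theta_i^2.$$

This function is strictly convex in $z$ and affine in each $\theta_i$. However, $\psi=-|\theta|^2$, so the center is the only critical point.

Second, the pieces of $M(\theta)$ cannot be assumed merely connected. Choose $p+1\ge5$ points in $\mathbb R^3$, no four of them coplanar, and let $Z$ be the union of all segments joining them. Let $f$ be affine along each segment, with value $\theta_k$ at point $k\le p$ and value $-\sum_i\theta_i$ at the last point.

Case (a) holds with $r=3$. The set $M(\theta)$ consists of the points of least value and all segments between them, so it is connected. Nevertheless, $\psi$ is the least of $p+1$ numbers that sum to zero, and the center is again the only critical point.

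## Nomenclature

- $B(Y)$ = probability measures on $Y$ with at most $K$ atoms
- $C$ = control policy
- $D$ = $K(r+1)-1$
- $K$ = bound on the number of branches and modes
- $M(\theta)$ = set of optimal controls
- $n,\ p$ = numbers of controls and parameters
- $r$ = number of continuous quantities fixed to restore convexity
- $T^{(D)}$ = union of the faces of $T$ of dimension at most $D$
- $\pi$ = map giving the mode and the fixed quantities
- $\phi,\ \psi$ = largest constraint value, and its infimum over the controls
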